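\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\bmo}{b_{\mathrm{model}}}
\newcommand{\btr}{b_{\mathrm{true}}}
\newcommand{\tK}{\widetilde K}

\title{Multiscale Nudging without an Observability Condition:\\ Global Convergence at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale Nudging, proposed by Lyu, Yu and Schaeffer, steers a mean-field particle forecast with gain $\lambda$ toward a density observed at resolution $h$. Its known error estimate assumes that the assimilated density stays bounded above and below, and that the error stays visible at scale $h$. We remove these assumptions. The setting is the flat torus, with nondegenerate diffusion, Lipschitz drifts and exact Gaussian-smoothed observations. For any $p<4$ and $\lambda_0\le\lambda\le h^{-p}$, with $\lambda_0$ independent of $h$, we prove that from every initial law the $L^2$ error decays, after a short transient, at a rate of order $\min\{\lambda,h^{-2}\log\lambda\}$. It reaches a floor of order $\Delta\max\{\lambda^{-1},h/\sqrt{\log\lambda}\}$, where $\Delta$ is the drift error. Both the rate and the coefficient of $\Delta$ are optimal up to constants. For independently initialized particles with a square-integrable initial density, we obtain a time-uniform bound whose sampling error is polynomial in $1/h$. In dimension at least eight, we show that a polynomial upper bound on the gain is necessary.
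\end{abstract}

\section{Introduction}

Large populations of interacting agents are commonly described by McKean--Vlasov equations, in which the drift of an agent depends on the law of the population \cite{Sznitman}. A forecast made with such a model loses accuracy because neither the drift nor the initial law is known exactly. Measurements can correct it, but they usually record a blurred density and carry no particle labels.

Continuous data assimilation corrects a forecast by feeding back the observed part of the error. In the theory of Azouani, Olson and Titi \cite{AOT}, the feedback damps the large scales and viscosity damps the small ones, so that synchronization follows from conditions on the gain and the resolution. Lyu, Yu and Schaeffer \cite{LYS} adapted nudging to particle forecasts by moving the particles along the Wasserstein gradient of a smoothed density misfit. Their main result \cite[Theorem 3.5]{LYS} is that the squared $L^2$ error decays at a rate of order $\lambda$ to a floor of order $\Delta^2/\lambda$. Besides an $L^2$-Lipschitz condition (C1) on the drift, it uses two hypotheses on the unknown assimilated density $\nu_t$ and its error $e_t$:
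\[
\text{(C2)}\quad \underline\nu\le\nu_t\le\bar\rho,\qquad\qquad
\text{(C3)}\quad\|\nabla e_t-\nabla\tK_h*e_t\|_{L^2}\le\frac{\underline\nu}{2\bar\rho}\|\nabla e_t\|_{L^2}.
\]
Here $\tK_h$ is the observation kernel convolved with itself, and we have merged (C3) with the smallness required of its constant. The value of $\underline\nu$ supplied in \cite{LYS} deteriorates exponentially in $\lambda$ and in the time horizon. Condition (C3) can fail at all times, even for the heat equation. A later kinetic version of the method \cite{LYSS} comes with well-posedness and a Lyapunov property for frozen observations, but not with a tracking estimate.

Related convergence results concern stationary targets. The feedback is a gradient flow of the maximum mean discrepancy \cite{Arbel}, for which quantitative results with Riesz-type kernels are given in \cite{CCCF}. With noise and a convex energy, global convergence follows from a uniform logarithmic Sobolev inequality \cite{Chizat,NWS}, but the usual perturbative bound on its constant degenerates exponentially as the interaction grows. Local rates are obtained in \cite{WC}. Kalise, Moschen and Pavliotis stabilize an equilibrium locally at any prescribed rate \cite{KMP1}, and transfer this to $N$ agents on exponentially long time intervals \cite{KMP2}. Assimilation calls for a global estimate around a moving target, for drifts without gradient structure, with a rate that improves with the gain. The main obstacle is that a transport feedback has no effect where the forecast has no mass.

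In this paper, we prove such an estimate under the condition $\lambda_0\le\lambda\le h^{-p}$, $p<4$, for Lipschitz drifts on the torus. Conditions (C1) and (C3) are dropped, and (C2) becomes a conclusion after a short transient. We determine the optimal rate and the optimal sensitivity to model error. The latter improves the floor from $\Delta^2/\lambda$ to $\Delta^2/\lambda^2$ when $\lambda\le1/h$. The key step is an observability inequality that holds for every probability measure, including empirical ones.

Several of our tools are borrowed. Adding a quadratic energy to the relative entropy follows Bresch, Jabin and Wang \cite{BJW}, and Chen, Holzinger and Huo \cite{CHH} combine entropy with a mollified $L^2$ norm for moderately interacting particles. The entropy dissipation produced by a kernel $K_h*K_h$ goes back to Lions and Mas-Gallic \cite{LMG}. Our splitting of the entropy is in the spirit of \cite{GOVW}, and conditioning particles on one another is a device used in \cite{CRW}.

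\section{Method}

We recall the scheme of \cite{LYS}. On $\T^d=\mathbb R^d/\mathbb Z^d$, let $K_h$ be the periodization of $(\pi h^2)^{-d/2}\exp(-|x|^2/h^2)$, and let $\tK_h=K_h*K_h$. Thus $\widehat K_h(k)=\exp(-\pi^2h^2|k|^2)$. Let $A=\frac12\Sigma\Sigma^\top$ be a constant matrix with smallest eigenvalue $\kappa>0$. The reference law $\mu_t$ is observed through $K_h*\mu_t$. It and the assimilated law $\nu_t$ solve
\begin{align}
\partial_t\mu&=\nabla\cdot\big(A\nabla\mu-\mu\,\btr(\cdot,\mu)\big),\label{eq:true}\\
\partial_t\nu&=\nabla\cdot\big(A\nabla\nu-\nu\,\bmo(\cdot,\nu)+\lambda\nu\nabla\tK_h*(\nu-\mu)\big).\label{eq:nud}
\end{align}
The particle implementation, with $\nu^N_t=\frac1N\sum_i\delta_{Z^i_t}$, is
\begin{equation}\label{eq:part}
\dd Z^i_t=\big[\bmo(Z^i_t,\nu^N_t)-\lambda\nabla\tK_h*(\nu^N_t-\mu_t)(Z^i_t)\big]\dd t+\Sigma\,\dd W^i_t .
\end{equation}
We write $\|\cdot\|$ for the $L^2$ norm, and set
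\[
e_t=\nu_t-\mu_t,\qquad V(t)=\tfrac12\|e_t\|^2,\qquad \Delta=\sup_{t\ge0}\|\bmo(\cdot,\mu_t)-\btr(\cdot,\mu_t)\|_\infty .
\]
With $\Phi(y)=y\log y-y+1$, the relative entropy and Fisher information are $H(\nu|\rho)=\int\rho\,\Phi(\nu/\rho)$ and $I(\nu|\rho)=\int\nu|\nabla\log(\nu/\rho)|^2$.

Throughout, $0<h\le1$ and $\lambda\ge3$. The feedback acts on the Fourier mode $k$ with strength $\sigma(k)=\lambda\exp(-2\pi^2h^2|k|^2)$, so it outweighs diffusion up to frequencies of order $R$, where
\[
R=h^{-1}\sqrt{\log\lambda},\qquad \Lambda=\min\{\lambda,R^2\},\qquad \Gamma=\min\{\lambda,R\}.
\]
The convergence rate will be of order $\Lambda$, and the $L^2$ floor of order $\Delta/\Gamma$.

\section{Theoretical Analysis}

The analysis starts from two static lemmas about the kernel. Proposition~\ref{prop:cond} then removes (C3) when density bounds are available. Proposition~\ref{prop:ent} needs no such bounds, and shows that a regular solution attracts all others in entropy. Proposition~\ref{prop:reg} constructs a regular solution of \eqref{eq:nud} close to the truth, and Proposition~\ref{prop:part} shows that the particles follow it. Theorem~\ref{thm:main} combines these results.

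Fix $p\in(2,4)$ and put $\beta=p/4$. Call a probability density $\rho$ \emph{$M$-regular} if $\rho\ge1/M$ and $\|\rho\|_{C^{1+\beta}}\le M$.

\begin{assumption}\label{ass}
(A1) Both drifts satisfy $|b|\le B$ and $|b(x,\rho)-b(y,\rho')|\le B(|x-y|+W_2(\rho,\rho'))$.

(A2) The density $\mu_t$ is $M$-regular for all $t\ge0$.
\end{assumption}

Constants $c,C,\lambda_0,\Gamma_0$ depend only on $d,A,B,M,p$. Under (A1), equations \eqref{eq:true}--\eqref{eq:part} are well posed \cite{Sznitman,LYS}. For bounded drifts that are Lipschitz in $x$, densities are positive and locally in $W^{2,1}_s$ for $t>0$ and all $s<\infty$. Data in $L^2$ are attained continuously in $L^2$. This justifies the differentiations below. We also use three standard facts.

\begin{itemize}
\item[(F1)] Let $\rho_t$ be a probability solution of $\partial_t\rho=\nabla\cdot(A\nabla\rho-\rho u)$, with $|u|\le D$ and $D\ge1$. Then $\rho_t\le CD^d$ for $t\ge D^{-2}$, and $\rho_t\ge c(D)>0$ for $t\ge1$. These are Aronson's Gaussian bounds \cite{Aronson}, rescaled and periodized.
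\item[(F2)] The semigroup $S_t$ of $\nabla\cdot A\nabla$ satisfies, for $0\le a\le b<2$,
\[
\|S_tf\|_{C^b}\le C(1+t^{-b/2})\|f\|_\infty,\qquad \|S_t\nabla\cdot F\|_{C^b}\le Ct^{-(1+b-a)/2}\ee^{-ct}\|F\|_{C^a}.
\]
\item[(F3)] Let $1/M\le\rho\le M$. The probability measure proportional to $K_\ell(x-\cdot)\rho$ satisfies $H\le C\ell^2I$ for all $x$ and $\ell>0$. Also $W_2^2(\cdot,\rho^{\otimes N})\le CH(\cdot|\rho^{\otimes N})$, uniformly in $N\ge1$. These follow from the theorems of Gross, Holley--Stroock and Otto--Villani, and tensorization \cite{BGL}.
\end{itemize}
For $1/M\le\rho\le M$, elementary bounds on $\Phi$ give
\begin{equation}\label{eq:HL2}
\int\frac{(\nu-\rho)^2}{2\max\{\nu,\rho\}}\le H(\nu|\rho)\le M\|\nu-\rho\|^2 .
\end{equation}

\begin{remark}
Condition (A2) only fixes the origin of time. For any probability measure $\mu_0$, (F1) bounds $\mu_t$ above for $t\ge1/3$ and below for $t\ge1$. Two applications of (F2) in Duhamel's formula then bound $\mu_t$ in $C^\gamma$, with $\beta<\gamma<1$, and in $C^{1+\beta}$. So (A1) implies (A2) for $t\ge1$, with $M=M(d,A,B,p)$.
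\end{remark}

\begin{lemma}[Kernel estimates]\label{lem:ker}
Let $\rho$ be $M$-regular and let $\nu$ be a bounded probability density. Put $w=\nu-\rho$, $r=K_h*w$, $H=H(\nu|\rho)$ and $I=I(\nu|\rho)$.
\begin{enumerate}
\item For $k\in\mathbb Z^d\setminus\{0\}$, $\ |k|^2(1+\sigma(k))\ge c\Lambda$ and $|k|(1+\sigma(k))\ge c\Gamma$.
\item For every $\ell>0$, $\ \|K_\ell*|w|\|\le\|K_\ell*w\|+C\sqrt H$.
\item For every signed measure $\omega$, every $\gamma\in(0,1]$ and every $v$ with H\"older seminorm $[v]_\gamma$,
\[\|K_h*(v\omega)-v\,K_h*\omega\|\le Ch^\gamma[v]_\gamma\|K_h*|\omega|\|.\]
\item We have $H\le CR^{-2}(I+\lambda\|\nabla r\|^2)+C\|r\|^2$. Consequently
\begin{equation}\label{eq:lsi}
\Lambda(H+\|r\|^2)\le C(I+\lambda\|\nabla r\|^2).
\end{equation}
\end{enumerate}
\end{lemma}

The next lemma replaces (C2) and (C3). It allows $\nu$ to vanish on open sets or to be atomic.

\begin{lemma}[Unconditional observability]\label{lem:obs}
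For every $\epsilon>0$ there are $h_\epsilon,C_\epsilon>0$, depending only on $\epsilon,d,M$, with the following property. If $h\le h_\epsilon$, $\rho$ is $M$-regular and $\nu$ is any probability measure, then $r=K_h*(\nu-\rho)$ satisfies
\[
\|r\|^2\le\epsilon\|\nabla r\|^2+C_\epsilon\int|\nabla K_h*r|^2\,\dd\nu .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\begin{proposition}[Decay under density bounds]\label{prop:cond}
Assume (A1), $e_0\in L^2$, and $1/M\le\nu_t\le M$ on $[0,T]$. If $\Gamma\ge\Gamma_0$, then on $[0,T]$
\[
\|e_t\|^2+\lambda\|K_h*e_t\|^2\le C\lambda\,\ee^{-c\Lambda t}V(0)+C\Delta^2/\Lambda .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cond}. This statement covers every fixed $h\le1$, because $\Gamma\to\infty$ as $\lambda\to\infty$. For the rest of the section we suppose that
\begin{equation}\label{eq:window}
\lambda_0\le\lambda\le h^{-p},
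\end{equation}
with $\lambda_0$ large. In particular, $h\le\lambda^{-1/4}$ is small and $\Lambda\ge\Gamma\ge\lambda^{1/4}$ is large.

\begin{proposition}[Entropy contraction]\label{prop:ent}
Assume \eqref{eq:window}. Let $\rho_t$ be $2M$-regular and let $\nu_t$ be a probability density on $[0,T]$, with $\nu_0\in L^2$. Put $w=\nu-\rho$, $r=K_h*w$ and $H=H(\nu|\rho)$. Suppose that
\[
\partial_t\rho=\nabla\cdot(A\nabla\rho-\rho u),\qquad \partial_t\nu=\nabla\cdot\big(A\nabla\nu-\nu(u+z)+\lambda\nu\nabla K_h*r\big),
\]
where $u,z$ are Lipschitz in $x$, $\|u_t\|_\infty\le\sqrt\lambda$, and $\|z_t\|_\infty\le BW_2(\nu_t,\rho_t)+\delta$. Then
\begin{align}
H'&\le-cR^2H+C(\lambda+R^2)\|r\|^2+C\delta^2,\label{eq:fast}\\
H(t)+\|r_t\|^2&\le C\ee^{-c\Lambda t}\|w_0\|^2+C\delta^2/\Lambda.\label{eq:contr}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:ent}. Entropy does not control the $L^2$ norm unless the density is bounded. We therefore single out one solution of \eqref{eq:nud} whose regularity can be followed for all time.

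\begin{proposition}[A regular assimilated trajectory]\label{prop:reg}
Under Assumption~\ref{ass} and \eqref{eq:window}, let $\bar\nu$ solve \eqref{eq:nud} with $\bar\nu_0=\mu_0$. Then for all $t\ge0$
\[
\|\bar\nu_t-\mu_t\|_{C^{1+\beta}}\le\frac1{2M},\qquad \|\bar\nu_t-\mu_t\|\le\frac{C\Delta}\Gamma,\qquad \lambda\|\nabla\tK_h*(\bar\nu_t-\mu_t)\|_\infty\le C(\log\lambda)^C .
\]
\end{proposition}

The proof is in Appendix~\ref{app:reg}. For $N\ge2$, let $\varepsilon_N=h^{-d-2}N^{-1}\log N$. Let $\omega_N$ be $N^{-1/2}$, $N^{-1/2}\log N$ or $N^{-2/d}$ according as $d<4$, $d=4$ or $d>4$. By \cite[Theorem 1]{FG}, the empirical measure of $N$ independent samples from any law on $\T^d$ is within $C\omega_N$ of that law in expected $W_2^2$.

\begin{proposition}[Time-uniform particle approximation]\label{prop:part}
Under Assumption~\ref{ass} and \eqref{eq:window}, start \eqref{eq:part} from independent samples of $\nu_0\in L^2$. Then for all $t\ge0$
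\[
\E W_2^2(\nu^N_t,\bar\nu_t)+\E\|K_h*(\nu^N_t-\bar\nu_t)\|^2\le C\ee^{-c\Lambda t}V(0)+C\omega_N+C\lambda\varepsilon_N/\Lambda .
\]
\end{proposition}

The proof is in Appendix~\ref{app:part}. We can now state the main result.

\begin{theorem}[Global error decay]\label{thm:main}
Let $p\in(2,4)$ and let Assumption~\ref{ass} hold. There are $\lambda_0,c,C>0$, depending only on $d,A,B,M,p$, such that the following holds whenever $\lambda_0\le\lambda\le h^{-p}$. Put $q=d(d+5)$.
\begin{enumerate}
\item[(a)] If $\nu_0\in L^2$, then for all $t\ge0$
\begin{align}
V(t)&\le C\min\{\|\nu_t\|_\infty,h^{-q}\}\,\ee^{-c\Lambda t}V(0)+C\Delta^2/\Gamma^2,\label{eq:mainL2}\\
H(\nu_t|\mu_t)+\|K_h*e_t\|^2&\le C\ee^{-c\Lambda t}V(0)+C\Delta^2/\Gamma^2.\label{eq:mainH}
\end{align}
\item[(b)] For every probability measure $\nu_0$ and all $t\ge t_*:=C\Lambda^{-1}\log(1/h)$,
\[
\frac1{4M}\le\nu_t\le3M,\qquad V(t)\le \ee^{-c\Lambda(t-t_*)}+C\Delta^2/\Gamma^2 .
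\]
\item[(c)] If \eqref{eq:part} starts from $N\ge2$ independent samples of $\nu_0\in L^2$, then for all $t\ge0$
\[
\E W_2^2(\nu^N_t,\mu_t)+\E\|K_h*(\nu^N_t-\mu_t)\|^2\le C\Big(\ee^{-c\Lambda t}V(0)+\frac{\Delta^2}{\Gamma^2}+\omega_N+\frac{\lambda\varepsilon_N}\Lambda\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=\nu-\bar\nu$ and $u[\rho]=\bmo(\cdot,\rho)-\lambda\nabla\tK_h*(\rho-\mu)$. Then
\[
u[\nu]=u[\bar\nu]+z-\lambda\nabla\tK_h*w,\qquad z=\bmo(\cdot,\nu)-\bmo(\cdot,\bar\nu).
\]
By Proposition~\ref{prop:reg}, $\bar\nu$ is $2M$-regular and $\|u[\bar\nu]\|_\infty\le\sqrt\lambda$. So Proposition~\ref{prop:ent} applies with $\rho=\bar\nu$ and $\delta=0$, from any starting time $s$:
\begin{equation}\label{eq:forget}
H(\nu_t|\bar\nu_t)+\|K_h*w_t\|^2\le C\ee^{-c\Lambda(t-s)}\|w_s\|^2,\qquad t\ge s.
\end{equation}
Note that $w_0=e_0$.

For \eqref{eq:mainH}, put $f=\nu/\bar\nu$ and $g=\bar\nu/\mu\in[\frac12,\frac32]$. We have
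\[
\Phi(fg)=g\Phi(f)+\Phi(g)+(f-1)g\log g\le C\big(\Phi(f)+(g-1)^2\big).
\]
The inequality uses $(f-1)^2\le C\Phi(f)$ for $f\le2$, and $f-1\le C\Phi(f)$ for $f>2$. Hence $H(\nu|\mu)\le CH(\nu|\bar\nu)+C\|\bar\nu-\mu\|^2$. Now \eqref{eq:mainH} follows from \eqref{eq:forget} and Proposition~\ref{prop:reg}.

For \eqref{eq:mainL2}, inequalities \eqref{eq:HL2} and \eqref{eq:forget} give
\begin{equation}\label{eq:wL2}
\|w_t\|^2\le C\|\nu_t\|_\infty\ee^{-c\Lambda(t-s)}\|w_s\|^2 .
\end{equation}
The drift $u[\nu]$ is bounded by $D=1+B+2\lambda\|\nabla\tK_h\|_\infty$, and $c\Lambda\le D\le Ch^{-d-5}$. By (F1), $\|\nu_t\|_\infty\le Ch^{-q}$ for $t\ge D^{-2}$. For $t\le D^{-2}$ we use
\[
\partial_tw=\nabla\cdot\big(A\nabla w-w\,u[\nu]-\bar\nu(u[\nu]-u[\bar\nu])\big).
\]
By (F3) and \eqref{eq:HL2}, $\|u[\nu]-u[\bar\nu]\|_\infty\le CD\|w\|$. Testing with $w$ gives $\frac{\dd}{\dd t}\|w\|^2\le CD^2\|w\|^2$. On this interval, therefore, $\|w_t\|^2\le C\|w_0\|^2$ and $\Lambda t\le C$. Together with $\|\bar\nu-\mu\|\le C\Delta/\Gamma$, these bounds prove \eqref{eq:mainL2}.

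For (b), take $s=D^{-2}$ in \eqref{eq:wL2}. By (F1), $\|w_t\|^2\le Ch^{-2q}\ee^{-c\Lambda t}$ for $t\ge s$, whatever $\nu_0$ is. Duhamel's formula on $[t-s,t]$ and (F2) give $\|w_t\|_{C^{1/2}}\le Ch^{-C}$ for $t\ge2s$. Interpolating, $\|w_t\|_\infty\le Ch^{-C}\ee^{-c\Lambda t}$. If the constant in $t_*$ is large, this is at most $(4M)^{-1}\ee^{-c\Lambda(t-t_*)}$ for $t\ge t_*$. Both claims now follow from Proposition~\ref{prop:reg}.

Part (c) follows from Propositions~\ref{prop:reg} and~\ref{prop:part}, since $W_2(\bar\nu,\mu)\le C\|\bar\nu-\mu\|$.
\end{proof}

For $\lambda\le R^2$, the rate has the same order $\lambda$ as in \cite{LYS}, and the floor is $\Delta^2\max\{\lambda^{-2},R^{-2}\}$ in place of $\Delta^2/\lambda$. For $\lambda\gg R^2$, the conditional bound of \cite{LYS} is smaller than ours, but Proposition~\ref{prop:sharp} shows that it is false without (C3). The rate saturates at $\lambda\asymp h^{-2}\log(1/h)$, which lies inside \eqref{eq:window}. No larger gain polynomial in $1/h$ improves the order of $\Lambda$ or $\Gamma$.

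\begin{remark}[Observation errors]
Suppose the observation is $K_h*\mu_t+\eta_t$, with $\eta$ deterministic and bounded. Proposition~\ref{prop:ent} with $\rho=\mu$ gives \eqref{eq:mainH} with the floor $C(\Delta+\lambda\sup_t\|\nabla K_h*\eta_t\|_\infty)^2/\Lambda$.
\end{remark}

\section{Examples}

\subsection{Perturbations of the uniform density}

Take $\btr=0$ and $\mu\equiv1$. If $\bmo=0$ and $\nu_0$ has period $1/j\le h$ in each coordinate, then so does $\nu_t$. Hence
\[
\|\nabla e_t-\nabla\tK_h*e_t\|\ge(1-\ee^{-2\pi^2})\|\nabla e_t\|,
\]
and (C3) fails whenever $e_t\ne0$. The same reference shows that Theorem~\ref{thm:main} is sharp.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $\btr=0$, $\mu\equiv1$, $h\le1$ and $\lambda\ge3$.
\begin{enumerate}
\item Let $\bmo=0$. Suppose $V(t)\le C_*\ee^{-\alpha t}V(0)$ for all $t$ and all smooth $\nu_0$, where $C_*$ may depend on $h$ and $\lambda$. Then $\alpha\le C\Lambda$.
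\item There are drifts $\bmo$ satisfying (A1), with arbitrarily small $\Delta>0$, for which \eqref{eq:nud} has a stationary solution with $V\ge c\Delta^2/\Gamma^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu^\epsilon=1+\epsilon\cos(2\pi k\cdot x)$, where $k$ is $(1,0,\dots,0)$ or $(\lceil R\rceil,0,\dots,0)$. In the first case $\sigma(k)\le\lambda$, and in the second $\sigma(k)\le1$.

For part 1, start from $\nu^\epsilon$. For fixed $h,\lambda,t$, the energy estimate gives $\|e_t\|=O(\epsilon)$, so the quadratic flux $\lambda e\nabla\tK_h*e$ is $O(\epsilon^2)$ in $L^2$. Therefore
\[
e_t=\epsilon\,\ee^{-\gamma_kt}\cos(2\pi k\cdot x)+O(\epsilon^2),\qquad\gamma_k=4\pi^2\big(k\cdot Ak+|k|^2\sigma(k)\big).
\]
Letting $\epsilon\to0$ and then $t\to\infty$ gives $\alpha\le2\gamma_k$. One of the two choices has $\gamma_k\le C\Lambda$.

For part 2, take $\bmo=A\nabla\log\nu^\epsilon+\lambda\nabla\tK_h*(\nu^\epsilon-1)$, which satisfies (A1) for small $\epsilon$. Then $\nu^\epsilon$ is stationary and $V=\epsilon^2/4$. For one of the two choices, $\Delta\le C\epsilon|k|(1+\sigma(k))\le C\epsilon\Gamma$.
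\end{proof}

\subsection{Trapping by an excessive gain}

It is natural to ask whether the upper bound in \eqref{eq:window} can be dropped. In high dimension it cannot, even when the model is exact and the truth is stationary and almost uniform.

\begin{proposition}[Trapping]\label{prop:trap}
Let $d\ge8$ and $A=\mathrm{Id}$. There is $p_*<\infty$ such that, for every sufficiently small $h$, there exist a smooth drift $\btr=\bmo$, a stationary reference $\mu$ and a probability measure $\nu_0$ with the following properties. Assumption~\ref{ass} holds with $B=1$ and $M=2$, and for every $\lambda\ge h^{-p_*}$,
\[
\|\nu_t-\mu\|_{L^1}\ge1\qquad\text{for }0<t\le\ee^{\sqrt\lambda}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:trap}. Thus, in these dimensions, the conclusion of Theorem~\ref{thm:main}(b) holds for $p<4$ and fails for $p\ge p_*$.

\section{Conclusion}

On the torus, with nondegenerate diffusion and Lipschitz drifts, Multiscale Nudging converges globally whenever $\lambda_0\le\lambda\le h^{-p}$ and $p<4$. No hypothesis on the assimilated solution is needed. The rate and the linear sensitivity to model error have the optimal order, and the particle system obeys a time-uniform estimate.

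Some questions remain. Our constants are not explicit, because Lemma~\ref{lem:obs} is proved by compactness. We do not know the critical exponent between $4$ and $p_*$, or whether an upper bound on the gain is needed for $d\le7$. Time discretization, unbounded domains and degenerate diffusion are not treated.

\appendix

\section{Proofs of Lemmas~\ref{lem:ker} and~\ref{lem:obs}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:ker}]
Put $n=R/(2\pi)$. For $|k|\le n$ we have $\sigma(k)\ge\sqrt\lambda\ge\log\lambda$. Hence
\begin{equation}\label{eq:ranges}
\sigma(k)\ge c\lambda\quad\text{if }|k|\le1/h,\qquad\qquad|k|^2\sigma(k)\ge R^2\quad\text{if }1/h<|k|\le n.
\end{equation}
This proves (1), the case $|k|>n$ being immediate.

For (2), write $|w|=w+2w_-$. By \eqref{eq:HL2}, $\|w_-\|^2\le2MH$.

For (3), the Euclidean Gaussians satisfy $|y|^\gamma K_h(y)\le Ch^\gamma K_{2h}(y)$. So the commutator is bounded pointwise by $Ch^\gamma[v]_\gamma K_{2h}*|\omega|$. Now use $K_{2h}=K_{\sqrt3h}*K_h$ and Young's inequality.

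For (4), let $f=\nu/\rho$, and let $\rho_x$ be the probability measure proportional to $K_\ell(x-\cdot)\rho$. By (F3),
\[
\int\Phi(f)\,\dd\rho_x\le C\ell^2\int\frac{|\nabla f|^2}f\,\dd\rho_x+\Phi\Big(\frac{K_\ell*\nu(x)}{K_\ell*\rho(x)}\Big).
\]
Multiply by $K_\ell*\rho(x)$, integrate in $x$, and use $\Phi(y)\le(y-1)^2$. This gives
\begin{equation}\label{eq:twoscale}
H\le C\ell^2I+M\|K_\ell*w\|^2 .
\end{equation}
Take $\ell=\theta/n$, and let $P_n$ be the Fourier projection on $|k|\le n$. For $|k|>n$ we have $\widehat K_\ell(k)\le\ee^{-\theta^2}\widehat K_{\ell/2}(k)$. Also $K_{\ell/2}\le2^dK_\ell$ pointwise. By (2),
\[
\|K_\ell*w\|\le\|P_nw\|+2^d\ee^{-\theta^2}\big(\|K_\ell*w\|+C\sqrt H\big).
\]
For a sufficiently large constant $\theta$, this and \eqref{eq:twoscale} yield $H\le CR^{-2}I+C\|P_nw\|^2$. By \eqref{eq:ranges},
\[
\|P_nw\|^2\le C\|r\|^2+CR^{-2}\lambda\|\nabla r\|^2,
\]
which proves the first claim. Poincar\'e's inequality for $r$ gives \eqref{eq:lsi}.
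\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
If the lemma fails, there are $h_j\to0$, $\rho_j$ and $\nu_j$ such that $a_j=\|r_j\|>0$ and $g_j=r_j/a_j$ satisfies
\[
1>\epsilon\|\nabla g_j\|^2+j\int|\nabla K_{h_j}*g_j|^2\,\dd\nu_j .
\]
Along a subsequence, $g_j\to g$ weakly in $H^1$ and strongly in $L^2$, and $\rho_j\to\rho\ge1/M$ uniformly. Here $\|g\|=1$ and $\int g=0$. Since $a_j\|g_j\|_{L^1}\le2$, we may also assume that $a_j\to a\in[0,\infty)$. Then
\[
K_{h_j}*\nu_j=K_{h_j}*\rho_j+a_jg_j\to\rho+ag\qquad\text{in }L^2.
\]
Let $\xi$ be a smooth vector field. Lemma~\ref{lem:ker}(3) with $\omega=\nu_j\ge0$ shows that $K_{h_j}*(\xi\nu_j)\to\xi(\rho+ag)$ in $L^2$. Therefore
\[
\int(\rho+ag)\,\xi\cdot\nabla g=\lim_j\int\xi\cdot\nabla K_{h_j}*g_j\,\dd\nu_j=0,
\]
because the last integral is at most $\|\xi\|_\infty j^{-1/2}$ in modulus. So $(\rho+ag)\nabla g=0$ almost everywhere. On $\{g>0\}$ the first factor is positive. Hence $\nabla g_+=0$, and $g_+$ is constant. Since $\int g=0$, this forces $g=0$, a contradiction.
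\end{proof}

\section{Proof of Proposition~\ref{prop:cond}}\label{app:cond}

\begin{proof}
Put $r=K_h*e$ and $U=\lambda\nabla\tK_h*e$. The error solves
\begin{equation}\label{eq:err}
\partial_te=\nabla\cdot(A\nabla e+\nu U-F),\qquad F=e\,\btr(\cdot,\mu)+\nu\big(\bmo(\cdot,\nu)-\btr(\cdot,\mu)\big).
\end{equation}
By (F3) and \eqref{eq:HL2} with $\rho=\nu$, we have $\|F\|\le C(\|e\|+\Delta)$. Testing with $e$ and with $\lambda\tK_h*e$ gives
\[
\tfrac{\dd}{\dd t}\|e\|^2\le-\kappa\|\nabla e\|^2+C\|U\|^2+C\|F\|^2,\qquad
\lambda\tfrac{\dd}{\dd t}\|r\|^2\le-M^{-1}\|U\|^2+M\|F\|^2 .
\]
For a large constant $C_0$, let $\mathcal E=\|e\|^2+C_0\lambda\|r\|^2$ and $\mathcal D=\|\nabla e\|^2+\|U\|^2$. Then $\mathcal E'\le-c\mathcal D+C\|e\|^2+C\Delta^2$. By Parseval's identity,
\[
\mathcal E\asymp\sum_{k\ne0}(1+\sigma(k))|\hat e_k|^2,\qquad\mathcal D\asymp\sum_{k\ne0}|k|^2(1+\sigma(k))^2|\hat e_k|^2.
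\]
Lemma~\ref{lem:ker}(1) gives $\mathcal D\ge c\Gamma^2\|e\|^2$ and $\mathcal D\ge c\Lambda\mathcal E$. For $\Gamma\ge\Gamma_0$ we obtain $\mathcal E'\le-c\Lambda\mathcal E+C\Delta^2$, and Gronwall's inequality concludes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:ent}}\label{app:ent}

\begin{proof}
Put $U=\lambda\nabla K_h*r$, $v=\nabla\log\rho$, $G=\nabla\log(\nu/\rho)$ and $I=I(\nu|\rho)$. The two equations give
\[
H'=-\int\nu\,G\cdot AG+\int\nu\,G\cdot(z-U).
\]
Since $\nu G=\nabla w-vw$, it follows that
\begin{equation}\label{eq:H1}
H'\le-\tfrac\kappa2I-\lambda\|\nabla r\|^2+\lambda\langle K_h*(vw),\nabla r\rangle+C\|z\|_\infty^2 .
\end{equation}
Next let $J=\int|\nabla K_h*r|^2\,\dd\nu$. Test the equation for $w$ with $2K_h*r$, drop the diffusion term, and apply Young's inequality to the term containing $z$:
\begin{equation}\label{eq:r1}
\tfrac{\dd}{\dd t}\|r\|^2\le-\lambda J+2\langle K_h*(uw),\nabla r\rangle+\lambda^{-1}\|z\|_\infty^2 .
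\end{equation}
We have $\|v\|_{C^\beta}\le C$ and $\|u\|_\infty\le\sqrt\lambda$. Lemma~\ref{lem:ker}(2),(3) and (F3) therefore give
\begin{equation}\label{eq:three}
\begin{gathered}
\|K_h*(vw)\|^2\le C(\|r\|^2+h^{2\beta}H),\qquad\|K_h*(uw)\|^2\le C\lambda(\|r\|^2+H),\\
\|z\|_\infty^2\le C(H+\delta^2).
\end{gathered}
\end{equation}
With $\chi=1+\lambda h^{2\beta}$, inequality \eqref{eq:H1} becomes
\begin{equation}\label{eq:H2}
H'\le-\tfrac\kappa2I-\tfrac\lambda2\|\nabla r\|^2+C_1\lambda\|r\|^2+C\chi H+C\delta^2 .
\end{equation}
By \eqref{eq:window},
\[
\chi/\Lambda\le\Lambda^{-1}+h^{p/2}+h^{2-p/2},
\]
which is as small as we wish once $\lambda_0$ is large. This is where $p<4$ is needed. Since $\Lambda\le R^2$, Lemma~\ref{lem:ker}(4) and \eqref{eq:H2} prove \eqref{eq:fast}.

Lemma~\ref{lem:obs} provides a constant $\Theta\ge1$ with $C_1\|r\|^2\le\frac18\|\nabla r\|^2+\Theta J$. Set $\mathcal L=H+\Theta\|r\|^2$. By \eqref{eq:three},
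\[
2\Theta\langle K_h*(uw),\nabla r\rangle\le\tfrac\lambda8\|\nabla r\|^2+C\mathcal L.
\]
Add $\Theta$ times \eqref{eq:r1} to \eqref{eq:H2}. The terms in $J$ cancel, and we obtain
\[
\mathcal L'\le-\tfrac\kappa2I-\tfrac\lambda4\|\nabla r\|^2+C\chi\mathcal L+C\delta^2\le-c\Lambda\mathcal L+C\delta^2 .
\]
The last step uses \eqref{eq:lsi} and the smallness of $\chi/\Lambda$. By \eqref{eq:HL2}, $\limsup_{t\downarrow0}\mathcal L(t)\le C\|w_0\|^2$, so \eqref{eq:contr} follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

\begin{proof}
Use the notation of \eqref{eq:err} with $\nu=\bar\nu$, so that $e_0=0$. Fix $\beta<\beta'<\gamma<1$. Duhamel's formula and (F2) show that $e$ is bounded on compact time intervals, first in $C^\gamma$ and then in $C^{1+\beta'}$. Hence $t\mapsto e_t$ is continuous in $C^{1+\beta}$.

Suppose that $\|e_t\|_{C^{1+\beta}}\le1/(2M)$ on $[0,T]$. By continuity, it suffices to prove the other two estimates on $[0,T]$ and to improve this bound to $1/(4M)$, with constants independent of $T$. On this interval $\bar\nu$ is $2M$-regular and $\|F\|_{W^{1,\infty}}\le C$. Put
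\[
L=\log\lambda,\qquad Q=L^{d+3},\qquad S=\sup_{t\le T}\|U_t\|_\infty<\infty.
\]

\emph{Step 1: the $L^2$ floor.} Proposition~\ref{prop:cond} gives $\|r\|^2\le C\Delta^2/(\lambda\Lambda)$. Insert this in \eqref{eq:fast}, with $\rho=\mu$ and $\delta=\Delta$. Since $H(0)=0$, \eqref{eq:HL2} gives
\begin{equation}\label{eq:floor}
\|e\|^2\le CH(\bar\nu|\mu)\le C\Delta^2\Big(\frac{\lambda+R^2}{\lambda R^2\Lambda}+\frac1{R^2}\Big)\le\frac{C\Delta^2}{\Gamma^2}.
\end{equation}

\emph{Step 2: high frequencies of the feedback.} For $n=1,2,4,\dots$, let $\Pi_n$ be the Littlewood--Paley multiplier $\psi(k/n)$. Here $\psi$ is smooth and supported in $\frac12\le|\xi|\le2$, and $\sum_n\Pi_n$ is the identity on functions of mean zero. We claim that
\begin{equation}\label{eq:LP}
\|\Pi_nU_t\|_\infty\le CQ(1+S)/n .
\end{equation}
Fix $x_0$ and freeze the coefficient $\bar\nu$ there:
\[
\partial_te=\nabla\cdot\big(A\nabla e+\bar\nu_t(x_0)U+Y\big),\qquad Y_t=(\bar\nu_t-\bar\nu_t(x_0))U_t-(F_t-F_t(x_0)).
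\]
Then $|Y_t(x_0-y)|\le C(1+S)|y|$ for all $y\in\mathbb R^d$. Solving mode by mode gives
\[
\widehat{\Pi_nU_t}(k)=\int_0^t\mathsf M_{t,s}(k/n)\widehat Y_s(k)\,\dd s,\qquad
\mathsf M_{t,s}(\xi)=-4\pi^2n^2\psi(\xi)\,\sigma_n(\xi)\,\ee^{-E(\xi)}\,\xi\otimes\xi.
\]
Here $\sigma_n(\xi)=\sigma(n\xi)$ and $E=4\pi^2\tau(\xi\cdot A\xi+a|\xi|^2\sigma_n)$, where $\tau=n^2(t-s)$ and $a\in[\frac1{2M},2M]$ is the mean of $\bar\nu_\cdot(x_0)$ over $[s,t]$.

Let $m=1+\sigma_n\in[1,2\lambda]$. On the support of $\psi$ we have $h^2n^2\le\log(\lambda/\sigma_n)$. So for $|\alpha|\le d+2$,
\[
|\partial^\alpha\sigma_n|\le C\big(1+\log(\lambda/\sigma_n)\big)^{|\alpha|}\sigma_n\le CL^{|\alpha|}m .
\]
Thus $E\ge c\tau m$ and $|\partial^\alpha E|\le CL^{|\alpha|}\tau m$. The chain rule gives
\[
|\partial^\alpha\mathsf M_{t,s}|\le CL^{d+2}n^2m\,\ee^{-c\tau m}\le CL^{d+2}n^2\varphi(\tau),\qquad\varphi(\tau)=\min\{\lambda,1/\tau\}\,\ee^{-c\tau}.
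\]
Therefore $\mathsf M_{t,s}(\cdot/n)$ acts by convolution over $\mathbb R^d$ with a kernel bounded by
\[
CL^{d+2}n^2\varphi(\tau)\,n^d(1+n|y|)^{-d-2}.
\]
Integrate this against the bound for $Y$ and use $\int_0^\infty\varphi\le CL$. This proves \eqref{eq:LP} at the arbitrary point $x_0$.

\emph{Step 3: low frequencies of the feedback.} Let $P$ be the Fourier projection on $|k|\le1/h$. By \eqref{eq:LP}, $\|(1-P)U\|\le CQh(1+S)$. Test \eqref{eq:err} with $\lambda P\tK_h*e$. The diffusion term is nonpositive, so
\[
\tfrac\lambda2\tfrac{\dd}{\dd t}\|Pr\|^2\le-c\|PU\|^2+C\big(1+Qh(1+S)\big)^2 .
\]
Since $\|PU\|\ge c\lambda\|Pr\|$ and $r_0=0$, we obtain $\lambda\|Pr\|\le C(1+Qh(1+S))$.

By \eqref{eq:LP}, we can choose a dyadic $n_0\le CQ$ with $\sum_{n>n_0}\|\Pi_nU\|_\infty\le\frac12(1+S)$. Because $h\le\lambda^{-1/4}$, any fixed power of $Q$ times $h$ is small for large $\lambda_0$. In particular $2n_0\le1/h$. The Cauchy--Schwarz inequality on the modes $|k|\le2n_0$ then gives
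\[
S\le\tfrac12(1+S)+CQ^{1+d/2}\big(1+Qh(1+S)\big).
\]
Absorbing the terms in $S$ yields $S\le CQ^{1+d/2}$, which is the third estimate.

\emph{Step 4: closing the argument.} By \eqref{eq:LP},
\[
\|U\|_{C^\gamma}\le C\sum_nn^\gamma\|\Pi_nU\|_\infty\le CL^C.
\]
Then \eqref{eq:err} and (F2) give $\|e\|_{C^{1+\beta'}}\le CL^C$. Interpolate with \eqref{eq:floor}, using $\Delta\le2B$ and $\Gamma\ge\lambda^{1/4}$. For some $\vartheta=\vartheta(d,p)>0$, we get $\|e\|_{C^{1+\beta}}\le C\lambda^{-\vartheta}L^C$. This is at most $1/(4M)$ when $\lambda_0$ is large.
\end{proof}

\section{Proof of Proposition~\ref{prop:part}}\label{app:part}

\begin{proof}
Let $\rho=\bar\nu$ and $u=u[\bar\nu]$, as in the proof of Theorem~\ref{thm:main}. Put $w=\nu^N-\rho$ and $z=\bmo(\cdot,\nu^N)-\bmo(\cdot,\rho)$, and define $r,U,v,J$ as in Appendix~\ref{app:ent}. Let $f$ be the joint density of the particles, which is symmetric. Set
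\[
\mathcal H=N^{-1}H(f|\rho^{\otimes N}),\qquad\mathcal I=N^{-1}I(f|\rho^{\otimes N}).
\]
We check that \eqref{eq:H1}, \eqref{eq:r1}, \eqref{eq:three} and \eqref{eq:lsi} hold in expectation, up to sampling errors. Note that $N^{-1}(\|K_h\|^2+\|\nabla K_h\|^2)\le C\varepsilon_N$.

\emph{The differential inequalities.} Particle $i$ has drift $(u+z-U)(Z^i)$. The divergence of $U(Z^i)$ with respect to $Z^i$ is $(\nabla\cdot U)(Z^i)+\lambda\|\nabla K_h\|^2/N$, since the self-interaction is constant. Also $\int(\nabla\cdot U+v\cdot U)\rho=0$. Integrating by parts, the contribution of $U$ to $\mathcal H'$ is therefore
\[
\E\int(\nabla\cdot U+v\cdot U)\,\dd w+\frac\lambda N\|\nabla K_h\|^2\le-\lambda\E\|\nabla r\|^2+\lambda\E\langle K_h*(vw),\nabla r\rangle+C\lambda\varepsilon_N .
\]
So \eqref{eq:H1} holds in expectation, with $\mathcal H,\mathcal I$ in place of $H,I$ and the extra term $C\lambda\varepsilon_N$. It\^o's formula gives \eqref{eq:r1} in expectation, with the extra term $\frac2N\int\nabla K_h\cdot A\nabla K_h\le C\varepsilon_N$.

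\emph{The bounds \eqref{eq:three}.} Let $\nu^{(i)}$ be the conditional density of $Z^i$ given $Z^1,\dots,Z^{i-1}$, and let $\tilde\nu=\frac1N\sum_i\nu^{(i)}$. The chain rule for entropy, convexity and Jensen's inequality give
\[
\E H(\tilde\nu|\rho)\le\frac1N\sum_i\E H(\nu^{(i)}|\rho)=\mathcal H,\qquad\frac1N\sum_i\E I(\nu^{(i)}|\rho)\le\mathcal I .
\]
The measures $\delta_{Z^i}-\nu^{(i)}$ are martingale differences. Hence, for deterministic bounded $g$,
\[
\E\|K_h*(g(\nu^N-\tilde\nu))\|^2\le C\|g\|_\infty^2\varepsilon_N.
\]
Apply the first two bounds of \eqref{eq:three} to $\tilde\nu-\rho$, and use the last display with $g=1,v,u$. We get
\[
\E\|K_h*(vw)\|^2\le C(\E\|r\|^2+h^{2\beta}\mathcal H+\varepsilon_N),\qquad
\E\|K_h*(uw)\|^2\le C\lambda(\E\|r\|^2+\mathcal H+\varepsilon_N).
\]
Coupling $f$ optimally with $\rho^{\otimes N}$ and using (F3) gives
\begin{equation}\label{eq:W2N}
\E W_2^2(\nu^N,\rho)\le C(\mathcal H+\omega_N).
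\end{equation}
The same bound follows for $\E\|z\|_\infty^2$.

\emph{The inequality \eqref{eq:lsi}.} The $L^2$-valued variables $\xi_j=\nabla K_h*(\delta_{Z^j}-\rho)$ are exchangeable and have average $\nabla r$. Put $a=\E\|\xi_1\|^2$ and $a'=\E\langle\xi_1,\xi_2\rangle$, so that $|a'|\le a\le Ch^{-d-2}$. The average of any $n$ of them has second moment $a'+(a-a')/n$. By symmetry, $\nabla K_h*(\nu^{(i)}-\rho)$ is a conditional expectation of the average of $\xi_i,\dots,\xi_N$. Hence
\[
\E\|\nabla K_h*(\nu^{(i)}-\rho)\|^2\le\E\|\nabla r\|^2+\frac{2a}{N-i+1}.
\]
Apply \eqref{eq:lsi} to each $\nu^{(i)}$, average over $i$, and use Poincar\'e's inequality for $r$:
\[
\Lambda(\mathcal H+\E\|r\|^2)\le C(\mathcal I+\lambda\E\|\nabla r\|^2+\lambda\varepsilon_N).
\]

Lemma~\ref{lem:obs} applies to every realization of $\nu^N$. The computation of Appendix~\ref{app:ent} thus shows that $\mathcal L=\mathcal H+\Theta\E\|r\|^2$ satisfies
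\[
\mathcal L'\le-c\Lambda\mathcal L+C(\omega_N+\lambda\varepsilon_N).
\]
Initially $\mathcal L(0)\le C(V(0)+\varepsilon_N)$. Gronwall's inequality and \eqref{eq:W2N} finish the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

\begin{proof}
It suffices to treat $d=8$, since further coordinates can be taken uniformly distributed. We construct an atomic $\nu_0$ whose atoms are nondegenerate minima of $\tK_h*(\nu_0-\mu)$, and then show that the particles stay near them. Step 1 is an elementary form of generic Hermite interpolation; compare \cite{AH,Dum}.

\emph{Step 1: interpolation.} The lattice $E_8\subset\frac12\mathbb Z^8$ has covolume $1$ and minimal length $\sqrt2$. For a positive integer $s$, the lattice $\mathsf E=2sE_8$ therefore has index $n=(2s)^8$ in $\mathbb Z^8$ and minimal length $\varrho=\sqrt8\,s$. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $|k|<\varrho$. As $s\to\infty$,
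\[
\dim\mathcal T\sim\tfrac{\pi^4}{24}\varrho^8=\tfrac{2\pi^4}3n,\qquad\text{and}\qquad\tfrac{2\pi^4}3>64.
\]
The $2$-jet $(\partial^\alpha\phi(x))_{|\alpha|\le2}$ of a function at a point has $45$ components.

Suppose the jet map of a subspace $\mathcal V\subset\mathcal T$ is surjective at no point. We claim that $\dim\mathcal V\le2(2\varrho+1)^7$. All $45\times45$ minors of the jet matrix of a basis vanish identically, and complex trigonometric polynomials form an integral domain. So there are trigonometric polynomials $a_\alpha$, not all zero, with $\sum_\alpha a_\alpha\partial^\alpha\phi=0$ for all $\phi$ in the complexification of $\mathcal V$. Order frequencies lexicographically, and let $k_0$ be the largest one occurring in any $a_\alpha$. If $k$ is the largest frequency of such a $\phi\neq0$, the coefficient at $k_0+k$ gives
\[
\sum_\alpha\hat a_\alpha(k_0)(2\pi ik)^\alpha=0.
\]
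A nonzero polynomial of degree at most two has at most $2(2\varrho+1)^7$ integer zeros in $[-\varrho,\varrho]^8$. The number of possible largest frequencies equals $\dim\mathcal V$, which proves the claim.

Fix $s$ so large that $\dim\mathcal T-45n>2(2\varrho+1)^7$. Choose $y_1,\dots,y_n$ successively, applying the claim to the polynomials whose jets vanish at the earlier points. The joint jet map $\mathcal T\to\mathbb R^{45n}$ at these points is then surjective.

Let $x_1,\dots,x_n$ form the subgroup of $\T^8$ annihilated by $\mathsf E$. Its uniform measure has vanishing Fourier coefficients for $0<|k|<\varrho$. Choose lifts to $\mathbb R^8$, put $x_i^\epsilon=(1-\epsilon)x_i+\epsilon y_i$, and let $\mathsf m=\frac1n\sum_i\delta_{x_i^\epsilon}$. Then $|\widehat{\mathsf m}(k)|\le C\epsilon$ for $0<|k|<\varrho$. Some maximal minor of the joint jet map at $(x_i^\epsilon)$ is analytic in $\epsilon$ and nonzero at $\epsilon=1$. By Cramer's rule, this map has a right inverse of norm at most $\epsilon^{-a}$ for all small $\epsilon>0$, where $a$ is a fixed integer.

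\emph{Step 2: the reference density.} Take $\epsilon=h^3$. Choose an integer $j$ such that $\ell=jh$ satisfies $1\le\ell^2\le C\log(1/h)$ and $\ee^{-2\pi^2\ell^2}\le\epsilon^{a+1}$. Put $\eta=\ee^{-2\pi^2\ell^2\varrho^2}\ge h^C$.

Split $\mathsf m=\mathsf m_<+\mathsf m_\ge$ into the frequencies $|k|<\varrho$ and $|k|\ge\varrho$. Then $\|\tK_\ell*\mathsf m_\ge\|_{C^2}\le C\eta$. By Step 1, there is $\phi\in\mathcal T$ of mean zero, with $\|\phi\|\le C\eta\epsilon^{-a}$, such that $\Psi=\phi+\tK_\ell*\mathsf m_\ge$ satisfies
\[
\nabla\Psi(x_i^\epsilon)=0,\qquad\nabla^2\Psi(x_i^\epsilon)=\eta\,\mathrm{Id}\qquad\text{for all }i.
\]
Write $\phi=\tK_\ell*\phi_1$ with $\phi_1\in\mathcal T$. Frequencies in $\mathcal T$ obey $|k|^2\le\varrho^2-1$, so $\|\phi_1\|\le C\epsilon^{-a}\ee^{-2\pi^2\ell^2}\le C\epsilon$.

Define $\mu(x)=(\mathsf m_<-\phi_1)(jx)$. Then $\int\mu=1$, and $\|\mu-1\|_{C^2}\le C\epsilon j^2\to0$ as $h\to0$. Take $\btr=\bmo=b:=\nabla\log\mu$. Then $\mu$ is stationary, and Assumption~\ref{ass} holds with $B=1$ and $M=2$.

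Let $\nu_0$ be uniform on the $nj^8$ preimages of the points $x_i^\epsilon$ under $x\mapsto jx$. Comparing Fourier coefficients shows that $\psi:=\tK_h*(\nu_0-\mu)=\Psi(j\,\cdot)$. At every atom of $\nu_0$, therefore, $\nabla\psi=0$ and $\nabla^2\psi=j^2\eta\,\mathrm{Id}$.

\emph{Step 3: confinement.} Let $\zeta=h^{a'}$, with a fixed $a'\ge1$ so large that $\zeta\le j^2\eta$ and $\|\nabla^i\tK_h\|_\infty\le\zeta^{-1}$ for $i\le3$. Set $p_*=20a'$, so that $\lambda\ge\zeta^{-20}$.

Let $Z_t$ be the McKean--Vlasov process with law $\nu_t$, lifted to $\mathbb R^8$. Put $Y_t=Z_t-Z_0$, $y(t)=\E|Y_t|^2$ and $\psi_t=\tK_h*(\nu_t-\nu_0)$. The drift of $Y_t$ is $g=(b-\lambda\nabla\psi-\lambda\nabla\psi_t)(Z_t)$, and $|g|\le\lambda^2$. Taylor's formula gives
\begin{equation}\label{eq:well}
Y_t\cdot\nabla\psi(Z_t)\ge\tfrac\zeta2|Y_t|^2\qquad\text{if }|Y_t|\le\zeta^3 .
\end{equation}
Let $T\le\ee^{\sqrt\lambda}$ be maximal such that $y\le\zeta^{12}$ on $[0,T]$. On this interval
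\[
\|\nabla\psi_t\|_\infty,\ \|\nabla^2\psi_t\|_\infty\le\zeta^{-1}\sqrt y\le\zeta^5.
\]

Put $\theta=\lambda\zeta/16$, and note that $\theta\zeta^6\ge\lambda^{13/20}/16$. In the shell $\zeta^3/2\le|Y|\le\zeta^3$, \eqref{eq:well} gives $Y\cdot g\le-4\theta|Y|^2$. The It\^o drift of $\exp(\theta|Y|^2)$ is
\[
\big(16\theta+4\theta^2|Y|^2+2\theta\,Y\cdot g\big)\ee^{\theta|Y|^2}.
\]
It is nonpositive in the shell, and at most $C\lambda^3\ee^{\theta\zeta^6/4}$ for $|Y|\le\zeta^3/2$. By optional stopping, for small $h$,
\begin{equation}\label{eq:exit}
\mathbb P\Big(\sup_{t\le T}|Y_t|\ge\zeta^3\Big)\le(1+C\lambda^3T)\,\ee^{-3\theta\zeta^6/4}\le\ee^{-\lambda^{3/5}}.
\end{equation}

We also have $\E|Y_t|^4\le C\lambda^8(1+T)^4$ and $\|\nabla\psi\|_\infty\le2/\zeta$. So \eqref{eq:well}, \eqref{eq:exit} and the Cauchy--Schwarz inequality give
\[
\E[Y_t\cdot\nabla\psi(Z_t)]\ge\tfrac\zeta2y-\lambda^{-1}.
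\]
Since $\E[\psi_t(Z_t)-\psi_t(Z_0)]=\|K_h*(\nu_t-\nu_0)\|^2\ge0$, Taylor's formula gives
\[
\E[Y_t\cdot\nabla\psi_t(Z_t)]\ge-\tfrac12\zeta^5y.
\]
It\^o's formula now yields $\frac12y'\le-\frac14\lambda\zeta y+10$. Hence $y\le40\zeta^{19}<\zeta^{12}$ on $[0,T]$, and so $T=\ee^{\sqrt\lambda}$.

By \eqref{eq:exit}, for $t\le T$ the law $\nu_t$ gives mass $1-o(1)$ to the union of the balls of radius $\zeta^3$ around the atoms. This union has volume at most $Cj^8\zeta^{24}=o(1)$ as $h\to0$. Since $\mu\le2$, we conclude that $\|\nu_t-\mu\|_{L^1}\ge1$.
\end{proof}

\end{document}
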